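# Nonparametric estimation of a latent variable model with unknown structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $p$ manifest variables which depend linearly on $k$ arbitrarily dependent latent variables and carry independent errors. The number $k$, the loadings, their zero pattern and all distributions are unknown. We estimate the latent values and the errors so that their joint empirical distribution is strongly consistent under an algebraic condition on the loadings, and we show that this condition cannot be weakened. For every latent distribution we determine the exact number of manifest variables needed for consistency at almost all loadings. It lies between $k+1$ and the Ledermann bound of normal factor analysis. Rates of convergence and a regression estimate are also given.

*AMS classification:* Primary 62H25; secondary 62G05, 62G08, 62G20.

*Key words and phrases:* Common factor analysis, identifiability, latent variables, Ledermann bound, strong consistency.

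## 1 Introduction

Abilities, attitudes and many economic quantities can be studied only through noisy indicators. Factor analysis describes such indicators as linear combinations of a few latent variables plus independent errors. To study nonlinear relations between the latent variables one needs their whole joint distribution, and a normal model is then of no use.

Kelava, Kohler and Krzyżak (2014) estimate this distribution without parametric assumptions. Their Theorem 1 states that the empirical distribution of suitably estimated latent values and errors converges weakly, with probability one, to the true distribution. It requires the measurement structure to be known and simple. The number $k$ of latent variables is given, each manifest variable is assigned to one of them, and each latent variable has at least three indicators of its own. Thus $p\ge 3k$ manifest variables are needed. They must also have second moments and a joint characteristic function without zeros.

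In this paper we remove the structural assumption. Every manifest variable may depend on every latent variable, and the estimate uses neither $k$ nor any information on the loadings. First moments suffice. The characteristic function of the latent variables is unrestricted, and those of the errors may have zeros as long as they vanish on no interval.

The main idea is to split the latent vector into $r$ independent normal components and a remainder from which no further normal component can be split off. We show that the distribution of the data determines the loading space of the remainder. Uniqueness of the whole nonparametric model then reduces to a question about diagonal perturbations of one matrix.

Our main result is strong consistency under the resulting matrix condition, together with its necessity. We then show that the condition holds for almost all loadings if and only if, with $q=p-k$,

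$$r<q\qquad\text{or}\qquad p<\frac{q(q+1)}2+q(k-r).\tag{1}$$

If (1) fails, then for *every* latent distribution with these values of $k$ and $r$ there is an open set of loadings at which the model is not identified. In particular, $k+1$ manifest variables suffice if $r=0$, and $k+2$ suffice if $r\le k/2$. For $k=10$, where the earlier theorem needs 30 variables of known structure, the exact numbers are:

| $r$ | 0 | 1–5 | 6–7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| smallest $p$ | 11 | 12 | 13 | 14 | 15 | 16 |

### 1.1 Discussion of related results

Two boundary cases of (1) are known as identification results for the coefficients. The first is the normal case $r=k$, where only covariances are informative. Anderson and Rubin (1956) gave a sufficient condition for uniqueness which needs $p\ge2k+1$. Bekker and ten Berge (1997) proved uniqueness for almost all loadings if $(p-k)^2>p+k$, the strict form of the bound of Ledermann (1937). This is the second inequality in (1) for $r=k$. Wilson and Worcester (1939) found two solutions for $p=6$, $k=3$.

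The second case is $p=k+1$, that is, linear regression with errors in all variables. Reiersøl (1950) settled identification of the slope for $k=1$. The work closest to our uniqueness lemma is Ben-Moshe (2021). For any $k$ and errors with exponential moments, he shows that the coefficients are unidentified exactly when an independent normal component of the regressors can be transferred to the errors. He also gives a root-$n$ estimate of the coefficients when no linear combination of the regressors is normal. To our knowledge, the threshold (1) between these two cases is new, as is consistent estimation of the latent distribution up to this threshold.

For mutually independent latent variables, non-normality has been used to identify loadings by Mooijaart (1985) and Bonhomme and Robin (2009). Arellano and Bonhomme (2019) construct consistent pseudo-observations of independent, compactly supported latent variables when the loadings are known or estimable. Independence excludes any nontrivial regression between the latent variables. Ben-Moshe (2018) identifies joint distributions of dependent factors, but with known coefficients.

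Repeated measurements of one variable were studied by Kotlarski (1967) and Li and Vuong (1998). Zeros of characteristic functions are admitted there by Neumann (2007), Evdokimov and White (2012) and Capitao-Miniconi, Gassiat and Lehéricy (2024). The last paper replaces all conditions on the errors by a tail condition on the signal, a trade-off which we do not pursue.

Several of our tools are borrowed. Eliminating terms from an equation for logarithms of characteristic functions until a polynomial remains is the classical method of Kagan, Linnik and Rao (1973). Splitting off a normal part is the starting point of non-Gaussian component analysis (Blanchard et al. (2006)). Minimum distance fitting of characteristic functions is used by Neumann (2007), and selecting the simplest model in a confidence region follows Donoho (1988). Choosing latent values through the joint empirical distribution of values and residuals is the idea of Kelava, Kohler and Krzyżak (2014).

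### 1.2 Notation

The distribution and the characteristic function of $X$ are $\mathbf P_X$ and $\varphi_X$. We write $\operatorname{col}A$ for the column space of a matrix, $\Pi_V$ for the orthogonal projection onto $V$, and $e_j$ for a unit coordinate vector. The entries of a diagonal matrix $D$ are $D_j$. Norms are Euclidean or operator norms unless marked otherwise. Derivatives of continuous functions, including the directional derivative $\partial_v$, are taken in the sense of distributions. Weak convergence is metrized by

$$d(\nu,\nu')=\sup\Big\{\Big|\int f\,d\nu-\int f\,d\nu'\Big| : |f|\le1,\ f\text{ is 1-Lipschitz}\Big\}.$$

A random vector is *nondegenerate* if it is not concentrated on an affine hyperplane.

### 1.3 Outline

Section 2 contains the estimate and the results on the factor model. Section 3 applies them to regression. The main proofs follow in Section 4.

## 2 Estimation of a common factor analysis model with unknown structure

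We observe independent copies $X_1,\dots,X_n$ of an $\mathbb R^p$-valued random vector

$$X=S+\epsilon,\qquad S=c+\Lambda Z,\tag{2}$$

where $Z,\epsilon_1,\dots,\epsilon_p$ are independent. Without loss of generality $Z$ is nondegenerate in $\mathbb R^k$ and $\Lambda$ has rank $k$. Put

$$V=\operatorname{col}\Lambda,\qquad K=V^\perp,\qquad q=p-k.$$

Since $Z$ is defined only up to affine transformations, our target is the distribution $\mu$ of $(S,\epsilon)$. Remark 2 explains how to return to $Z$.

A nondegenerate random vector $Y$ in $\mathbb R^l$ *has a normal factor* if there is a basis $w_1,\dots,w_l$ such that $w_1^TY$ is normal and independent of $(w_2^TY,\dots,w_l^TY)$. Splitting off normal factors from $Z$ until none is left, we can write

$$S=c+AY+BN.\tag{3}$$

Here $N$ is standard normal in $\mathbb R^r$. The vector $Y$ is nondegenerate in $\mathbb R^l$ with $l=k-r$, is independent of $N$, and has no normal factor. Either part may be absent. The matrix $(A,B)$ is $\Lambda$ times an invertible matrix, and we denote it again by $\Lambda$. By Lemma 3 below, $r$ does not depend on how the splitting is done. For example, $r=0$ if $Z$ is bounded or discrete. The estimate does not use (3).

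Our condition on the loadings is the following.

**(U)** *If $D$ is diagonal and $M(\tau,D)=\tau AA^T+BB^T+D$ is positive semidefinite of rank at most $k$ for all sufficiently large $\tau$, then $D=0$.*

We call $(\tilde S,\tilde\epsilon)$ a *$\kappa$-factor model* if $\tilde S,\tilde\epsilon_1,\dots,\tilde\epsilon_p$ are independent and $\tilde S$ is concentrated on an affine subspace of $\mathbb R^p$ of dimension at most $\kappa$.

**Lemma 1.** *Assume (U), and assume that no $\varphi_{\epsilon_j}$ vanishes on an interval. Let $(\tilde S,\tilde\epsilon)$ be any $k$-factor model such that $\tilde S+\tilde\epsilon$ has the distribution of $X$. Then $(\tilde S,\tilde\epsilon)$ has the distribution of $(S-b,\epsilon+b)$ for some $b\in\mathbb R^p$.*

**Remark 1.** For $r=k$, condition (U) is the usual algebraic uniqueness of the error variances. In general the non-normal directions enter as if their variance were infinite. Lemma 1 needs no moments. Some condition on the errors is unavoidable: if all $\varphi_{\epsilon_j}$ have bounded support, then $\mathbf P_X$ depends on $\varphi_S$ only through its values on a bounded set.

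We now define the estimate. Fix $\gamma\ge1$; the choice $\gamma=1$ gives the weakest assumptions. Let $\mathcal M_\kappa$ be the set of distributions $\nu$ of $\kappa$-factor models $(\tilde S,\tilde\epsilon)$ with finite moments of order $\gamma$ and $\mathbf E\tilde\epsilon=0$. Put

$$\Delta_n(\nu)^2=\int\Big|\varphi_{\tilde S+\tilde\epsilon}(t)-\frac1n\sum_{m=1}^ne^{it^TX_m}\Big|^2\prod_{j=1}^p\frac{dt_j}{\pi(1+t_j^2)},\qquad \delta_n=\frac{1+2\sqrt{\log n}}{\sqrt n}.$$

1. Let $\hat k_n$ be the smallest $\kappa$ such that $\Delta_n(\nu)<\delta_n$ for some $\nu\in\mathcal M_\kappa$. The value $\kappa=p$ always qualifies: take $\tilde\epsilon=0$ and give $\tilde S$ the empirical distribution.
2. Among the $\nu\in\mathcal M_{\hat k_n}$ with $\Delta_n(\nu)<\delta_n$, let $\hat\nu_n$ minimize $\mathbf E\|\tilde S+\tilde\epsilon\|^\gamma$ up to $1/n$. Let $\hat L_n$ be the affine hull of the support of $\tilde S$ under $\hat\nu_n$, and $\hat V_n$ the linear space parallel to it.
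3. Choose $\hat s_1,\dots,\hat s_n\in\hat L_n$ so that the empirical distribution $\hat\mu_n$ of the pairs $(\hat s_i,X_i-\hat s_i)$ minimizes $d(\hat\mu_n,\hat\nu_n)$ up to $1/n$.

By approximation, it suffices to search over finitely supported $\nu$ with rational atoms and weights, and over rational $\hat s_i$. Hence the choices can be made measurably. Our results hold for every admissible choice. We make no claim about computational cost.

**Theorem 1.**

*a) Let $S$ and $\epsilon$ have finite moments of order $\gamma$, and let $\mathbf E\epsilon=0$. Assume (U), and assume that no $\varphi_{\epsilon_j}$ vanishes on an interval. Then, with probability one, $\hat k_n=k$ for all large $n$, $\Pi_{\hat V_n}\to\Pi_V$, and*

$$\hat\nu_n\to\mu\quad\text{and}\quad\hat\mu_n\to\mu\qquad\text{weakly.}$$

*b) Let $(A,B)$ violate (U). Then there are a vector $Y$ as in (3), with all moments finite, and centered normal errors such that $\mathbf P_X$ is also generated by some $\nu\in\mathcal M_k$ with different error variances. Hence no estimate is consistent at both $\mu$ and $\nu$.*

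The next theorem gives the number of manifest variables needed.

**Theorem 2.** *Let $1\le k\le p$ and $0\le r\le k$.*

*a) If (1) holds, then (U) holds for Lebesgue almost all $(A,B)$.*

*b) If (1) fails, there is a nonempty open set of matrices $(A,B)$ of rank $k$ with the following property. For standard normal errors and every distribution of $Y$, the distribution $\mathbf P_X$ is also generated by a $k$-factor model whose errors are centered normal with different variances.*

Loadings with prescribed zeros form a null set, so explicit criteria are also useful.

**Corollary 1.** *Condition (U) holds in each of the following cases.*

*(i) $r=0$, and any $p-1$ rows of $\Lambda$ have rank $k$.*

*(ii) $r$ is arbitrary, and any $p-1$ rows of $\Lambda$ contain two disjoint sets of rank $k$ (the condition of Anderson and Rubin).*

**Remark 2.** Suppose there is a set $I$ of $k$ reference variables with $X_I=Z+\epsilon_I$. Then $Z=S_I$, so the $I$-coordinates of the $\hat s_i$ estimate the latent values. In these coordinates $\Lambda=(\Pi_V)_{\cdot I}((\Pi_V)_{II})^{-1}$, so the loadings are estimated too.

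The model of Kelava, Kohler and Krzyżak (2014) has such reference variables. It satisfies (ii), because every latent variable keeps two indicators when a row is deleted. If their latent vector is degenerate, the loading matrix is multiplied from the right by an injective matrix, which preserves (ii). Thus our estimate attains the conclusion of their Theorem 1 whenever their assumptions hold, without being given the structure.

**Remark 3.** Moments serve only to fix the location of the errors. Suppose we require $\mathbf E\arctan\epsilon_j=0$ instead of $\mathbf E\epsilon_j=0$, both in the model and in $\mathcal M_\kappa$, and omit the minimization in item 2. Then Theorem 1 a) holds with all moment conditions removed.

For rates we use a first order version of (U).

**(R)** *If $D$ is diagonal and $DK\subseteq\operatorname{col}B$, then $D=0$.*

**Theorem 3.** *Condition (R) holds in both cases of Corollary 1, and for almost all $(A,B)$ if (1) holds. Assume (R) and the conditions of Theorem 1 a), and let $\varphi_X$ have no zero. Then the following holds with probability one.*

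*a) $\|\Pi_{\hat V_n}-\Pi_V\|=O\big(\sqrt{\log n/n}\big)$.*

*b) Let $\gamma=2$ and $\beta,c_1,c_2>0$. If $|\varphi_{\epsilon_j}(y)|\ge c_1e^{-c_2|y|^\beta}$ for all $j$ and $y$, then*

$$d(\hat\mu_n,\mu)=O\big((\log n)^{-1/\beta}\big).$$

*If $|\varphi_{\epsilon_j}(y)|\ge c_1(1+|y|)^{-\beta}$ for all $j$ and $y$, then $d(\hat\mu_n,\mu)=O(n^{-\alpha})$ for some $\alpha=\alpha(p,\beta)>0$.*

**Remark 4.** The order $(\log n)^{-1/\beta}$ is that of minimax Wasserstein deconvolution with known supersmooth errors (Dedecker and Michel (2013)). Our rates are for a fixed model, and we have not optimized $\alpha$.

## 3 Estimation of a regression function between latent variables

Let $Z_1$ be a subvector of $S$ and $Z_2$ a coordinate of $S$, for instance latent variables fixed by reference variables. We want to estimate $m(x)=\mathbf E\{Z_2\mid Z_1=x\}$. Given a set $\mathcal F_n$ of functions, let $m_n\in\mathcal F_n$ minimize

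$$\int\big(f(z_1)^2-2z_2f(z_1)\big)\,d\hat\nu_n$$

up to $1/n$. This is least squares without the term $z_2^2$, so it needs only first moments. The next result extends Theorem 2 of Kelava, Kohler and Krzyżak (2014) to unknown structure and removes its fourth moment condition.

**Theorem 4.** *Assume the conditions of Theorem 1 a). Let $\bigcup_n\mathcal F_n$ be uniformly bounded and equicontinuous, and let $\inf_{f\in\mathcal F_n}\int|f-m|^2\,d\mathbf P_{Z_1}\to0$. Then*

$$\int|m_n-m|^2\,d\mathbf P_{Z_1}\to0\qquad a.s.$$

For a nonlinear relation between two latent variables, three manifest variables can replace six.

**Corollary 2.** *Let $X=(Z_1,\,Z_2,\,aZ_1+bZ_2)^T+\epsilon$ with unknown $a,b\ne0$. Let $Z_1$ be bounded and $Z_2$ integrable, and let the errors be as in Theorem 1 a) with $\gamma=1$. Let $\mathcal F_n$ consist of all $L$-Lipschitz functions bounded by $L$. If $m$ belongs to this set and is not $\mathbf P_{Z_1}$-almost everywhere affine, then $\int|m_n-m|^2\,d\mathbf P_{Z_1}\to0$ a.s.*

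**Proof.** Since $m$ is not affine, $(Z_1,Z_2)$ is nondegenerate. If it had a normal factor, we could write $Z_j=\alpha_jY+\beta_jN$ with independent real $Y$ and $N$, where $N$ is normal and the coefficient matrix is invertible. Boundedness of $Z_1$ gives $\beta_1=0$. Then $Y=Z_1/\alpha_1$, and $m$ would be affine. So $r=0$, and Corollary 1 (i) and Theorem 4 apply. □

## 4 Proofs

### 4.1 Proof of Lemma 1

We need two auxiliary results. The first carries identities across zeros of characteristic functions.

**Lemma 2.** *Let $u\in\mathbb R^p$ have no zero entry, let $a>0$, and put $\mathcal T=\{t+\lambda u:\|t\|_\infty<a,\ \lambda\in\mathbb R\}$. Let $h_j$ be complex functions on dense sets $\Omega_j\subseteq\mathbb R$. If $\prod_jh_j(t_j)$ equals a nonzero constant on $\mathcal T\cap\prod_j\Omega_j$, then every $h_j$ is constant.*

**Proof.** Let $y,y'\in\Omega_j$ with $|y-y'|<a$, and put $\lambda=y/u_j$. For $i\ne j$ choose $t_i\in\Omega_i$ with $|t_i-\lambda u_i|<a$. Both $t_j=y$ and $t_j=y'$ give points of $\mathcal T$, so $h_j(y)=h_j(y')$. Any two points of $\Omega_j$ are joined by a finite chain of such steps. □

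**Lemma 3.** *Let $S$ be as in (3), and let $v,\xi\in\mathbb R^p$. The identity*

$$\varphi_S(t+\lambda v)=\varphi_S(t)\,\varphi_S(\lambda v)\,e^{\lambda t^T\xi}\qquad(t\in\mathbb R^p,\ |\lambda|\le1)$$

*holds if and only if $A^Tv=0$ and $\xi=-BB^Tv$. In particular, $\mathbf P_S$ determines $\operatorname{col}A$ and $r$.*

**Proof.** Put $w=A^Tv$. By (3), the identity is equivalent to

$$\varphi_Y(A^Tt+\lambda w)=\varphi_Y(A^Tt)\,\varphi_Y(\lambda w)\,e^{\lambda t^T(\xi+BB^Tv)}.$$

This proves sufficiency. For necessity, take $t\in\ker A^T$ and small $\lambda$. It follows that $\xi+BB^Tv=-A\eta$ for some $\eta\in\mathbb R^l$. Since $A^T$ is onto,

$$\varphi_Y(s+\lambda w)=\varphi_Y(s)\,\varphi_Y(\lambda w)\,e^{-\lambda s^T\eta}\qquad(s\in\mathbb R^l,\ |\lambda|\le1).\tag{4}$$

If $w=0$, then small values of $s$ give $\eta=0$, and we are done.

Suppose $w\neq0$. Put $\sigma=w^T\eta$ and $F(\lambda)=\varphi_Y(\lambda w)e^{\sigma\lambda^2/2}$. By (4), $F(\lambda'+\lambda)=F(\lambda')F(\lambda)$ for all $\lambda'$ and all $|\lambda|\le1$, and by iteration for all $\lambda$. The function $F$ is continuous, $F(0)=1$ and $F(-\lambda)=\overline{F(\lambda)}$. Hence $F(\lambda)=e^{i\alpha\lambda}$ with real $\alpha$. So $w^TY$ is normal with variance $\sigma$, and $\sigma>0$ because $Y$ is nondegenerate.

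Now put $G(s)=\varphi_Y(s)\exp((s^T\eta)^2/(2\sigma))$. By (4), $G(s+\lambda w)=G(s)e^{i\alpha\lambda}$ for $|\lambda|\le1$, and hence for all $\lambda$. For $s\perp\eta$ this says $\varphi_Y(s+\lambda w)=\varphi_Y(s)\varphi_Y(\lambda w)$. Since $w\notin\eta^\perp$, the vector $Y$ has a normal factor, a contradiction. □

We now prove Lemma 1 in four steps. Let $\tilde V$ be the linear space parallel to the affine hull of the support of $\tilde S$, and put $\tilde K=\tilde V^\perp$. Then $\dim\tilde K\ge q$. Moving constants into the errors, we may assume $S\in V$ and $\tilde S\in\tilde V$. Then $\varphi_S$ is invariant under translations in $K$, and $\varphi_{\tilde S}$ under translations in $\tilde K$.

No $e_j$ lies in $V$, since otherwise $D=e_je_j^T$ would violate (U). So no coordinate vanishes identically on $K$, and we can fix $u\in K$ with no zero entry.

The sets $\Omega_j=\{\varphi_{\epsilon_j}\ne0\}$ are open and dense. Put $\rho_j=\varphi_{\tilde\epsilon_j}/\varphi_{\epsilon_j}$ on $\Omega_j$. Then

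$$\varphi_S(t)=\varphi_{\tilde S}(t)\prod_j\rho_j(t_j)\qquad\Big(t\in\Omega=\prod_j\Omega_j\Big).\tag{5}$$

Choose $a>0$ such that $\varphi_X$ has no zero on $Q=(-2a,2a)^p$, and define $\mathcal T$ as in Lemma 2. By invariance, $\varphi_S$ has no zero on $\mathcal T$. Every $y\in\Omega_j$ is the $j$-th coordinate of a point of $\mathcal T\cap\Omega$. So (5) shows that $\rho_j$ has no zero on $\Omega_j$.

*In the first step we determine $\rho_j$ near the origin.* On $Q$ take continuous logarithms which vanish at $0$. With $g_j=\log\rho_j$ we have

$$\log\varphi_S(t)-\log\varphi_{\tilde S}(t)=\sum_jg_j(t_j).$$

Let $I$ be the set of $j$ such that $v_j\ne0$ for some $v\in\tilde K$. For such $j$ and $v$, the operator $\partial_j\partial_u\partial_v$ annihilates the left side, so $u_jv_jg_j'''=0$. Together with $g_j(-y)=\overline{g_j(y)}$ this gives

$$g_j(y)=ib_jy+\tfrac12D_jy^2\qquad(j\in I,\ |y|<2a)\tag{6}$$

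with real $b_j$ and $D_j$. Put $D_j=0$ for $j\notin I$, and let $D$ be the resulting diagonal matrix.

*In the second step we prove*

$$A^Tv=0\quad\text{and}\quad(BB^T+D)v=0\qquad(v\in\tilde K).\tag{7}$$

We may assume $\|v\|_\infty<a$. On the open dense set $\Omega_j'=\Omega_j\cap(\Omega_j-v_j)$ define

$$h_j(y)=\frac{\rho_j(y+v_j)}{\rho_j(y)}\,e^{-D_jv_jy}.$$

By (5) and the invariance of $\varphi_{\tilde S}$,

$$\varphi_S(t+v)=\varphi_S(t)\,e^{t^TDv}\prod_jh_j(t_j)\qquad\Big(t\in\Omega'=\prod_j\Omega_j'\Big).\tag{8}$$

For $|y|<a$ we have $h_j(y)=\rho_j(v_j)$. This follows from (6) if $j\in I$, and from $v_j=0$ otherwise. Moreover $\prod_j\rho_j(v_j)=\varphi_S(v)$ by (5). Hence

$$\varphi_S(t+v)=\varphi_S(t)\,\varphi_S(v)\,e^{t^TDv}\tag{9}$$

for $\|t\|_\infty<a$.

Taking $t=\lambda u$ with small $\lambda$ gives $u^TDv=0$. Both sides of (9) are therefore invariant under $t\mapsto t+\lambda u$, so (9) holds on $\mathcal T$. Comparison with (8) gives $\prod_jh_j(t_j)=\varphi_S(v)\ne0$ on $\mathcal T\cap\Omega'$. By Lemma 2 the $h_j$ are constant. Thus (9) holds on $\Omega'$, and by continuity on $\mathbb R^p$. The same is true with $\lambda v$ in place of $v$ for $|\lambda|\le1$. Lemma 3 with $\xi=Dv$ yields (7).

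*In the third step we use (U) to obtain $I=\{1,\dots,p\}$ and $D=0$.* Let $J$ be the diagonal projection onto the coordinates outside $I$. Put $G=BB^T+D$ and $P=AA^T+J$. Both matrices are symmetric and vanish on $\tilde K$.

If $x^TPx=0$, then $A^Tx=0$ and $x$ is supported on $I$. For small $\lambda$, (5) and (6) then give

$$|\varphi_{\tilde S}(\lambda x)|=\exp(-\lambda^2x^TGx/2).$$

Hence $x^TGx\ge0$. Equality forces $x^T\tilde S$ to be constant, that is, $x\in\tilde K$. So on the unit sphere of $\tilde V$ we have $x^TGx>0$ wherever the nonnegative function $x^TPx$ vanishes. By compactness, $G+\tau_0P$ is positive definite on $\tilde V$ for some $\tau_0>0$.

For $\tau\ge\tau_0$, the matrix

$$M(\tau,D+\tau_0J)=G+\tau_0P+(\tau-\tau_0)AA^T$$

is therefore positive semidefinite. It vanishes on $\tilde K$, so its rank is at most $k$. Condition (U) gives $D+\tau_0J=0$. Since $D$ and $J$ have disjoint supports, $D=J=0$.

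*In the fourth step we identify the distributions.* Now (7) gives $\tilde K\subseteq K$, and so $\tilde K=K$. By (6), $\varphi_S(t)=\varphi_{\tilde S}(t)e^{ib^Tt}$ on $Q$. Taking $t=\lambda u$ shows $b^Tu=0$, so this identity extends to $\mathcal T$. By (5),

$$\prod_j\rho_j(t_j)e^{-ib_jt_j}=1\qquad(t\in\mathcal T\cap\Omega).$$

Lemma 2 and $\rho_j(0)=1$ give $\rho_j(y)=e^{ib_jy}$ on $\Omega_j$. By (5) and continuity, $\varphi_{\tilde\epsilon_j}(y)=\varphi_{\epsilon_j}(y)e^{ib_jy}$ and $\varphi_{\tilde S}(t)=\varphi_S(t)e^{-ib^Tt}$ everywhere. □

### 4.2 Proof of Theorem 1

Part a) takes four steps. Let $S_i$ be the common part of $X_i$, and let $\mu_n$ be the empirical distribution of the pairs $(S_i,X_i-S_i)$.

*In the first step we fix an event of probability one.* We have $\mathbf E\Delta_n(\mu)^2\le1/n$, and changing one observation changes $\Delta_n(\mu)$ by at most $2/n$. The bounded differences inequality (McDiarmid (1989)) gives

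$$\mathbf P\{\Delta_n(\mu)\ge n^{-1/2}+x\}\le e^{-nx^2/2}\qquad(x>0).$$

Hence $\mathbf P\{\Delta_n(\mu)\ge\delta_n\}\le n^{-2}$. So with probability one, $\Delta_n(\mu)<\delta_n$ for large $n$, $\mu_n\to\mu$ weakly, and the first absolute moments of $\mu_n$ are bounded.

Fix such an outcome. Let $(\hat S_n,\hat\epsilon_n)$ have distribution $\hat\nu_n$, and put $\hat X_n=\hat S_n+\hat\epsilon_n$. Probabilities and expectations involving these vectors refer to $\hat\nu_n$. For large $n$ we have $\hat k_n\le k$ and

$$\int|\varphi_{\hat X_n}(t)-\varphi_X(t)|^2\prod_j\frac{dt_j}{\pi(1+t_j^2)}\le4\delta_n^2.\tag{10}$$

By the truncation inequality for characteristic functions, (10) implies that $(\hat X_n)$ is tight. It also identifies every limit, so $\hat X_n\to X$ in distribution.

*In the second step we prove convergence up to shifts.* Let $c_n$ be a vector of coordinatewise medians of $\hat\epsilon_n$. Given $\eta<1/2$, choose a centered cube $Q$ with $\mathbf P\{\hat X_n\in Q\}>1-\eta$ for all $n$. By independence, some translate of $Q$ contains $\hat\epsilon_n$ with probability greater than $1-\eta$. This translate contains $c_n$, so $\mathbf P\{\hat\epsilon_n-c_n\in2Q\}>1-\eta$. Thus $\hat\epsilon_n-c_n$ is tight, and so is $\hat S_n+c_n$.

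Every subsequence therefore has a further subsequence along which $\hat k_n=k'\le k$ is constant, $\Pi_{\hat V_n}$ tends to a projection $\Pi'$ of rank $k'$, and $(\hat S_n+c_n,\hat\epsilon_n-c_n)$ tends in distribution to some $(\tilde S,\tilde\epsilon)$. Independence passes to the limit. Moreover $\tilde S-\Pi'\tilde S$ is constant, being a limit of constants. So the limit is a $k$-factor model generating $\mathbf P_X$.

By Lemma 1 it has the distribution of $(S-b,\epsilon+b)$. This forces $k'=k$ and $\Pi'=\Pi_V$. Consequently, along the full sequence, $\hat k_n=k$ eventually and $\Pi_{\hat V_n}\to\Pi_V$. Replacing $c_n$ by $c_n+b$, we also have, along the further subsequence,

$$(\hat S_n+c_n,\hat\epsilon_n-c_n)\to(S,\epsilon)\quad\text{in distribution.}\tag{11}$$

*In the third step we remove the shifts.* For large $n$, the distribution $\mu$ is a candidate in item 2 of the definition. Hence $\limsup_n\mathbf E\|\hat X_n\|^\gamma\le\mathbf E\|X\|^\gamma$. Together with convergence in distribution, this makes $\|\hat X_n\|^\gamma$ uniformly integrable. Since $\hat S_n=\mathbf E\{\hat X_n\mid\hat S_n\}$, both $\hat S_n$ and $\hat\epsilon_n$ are uniformly integrable.

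In particular the $c_n$ in (11) are bounded, and

$$-c_n=\mathbf E\{\hat\epsilon_n-c_n\}\to\mathbf E\epsilon=0.$$

As the first subsequence was arbitrary, $\hat\nu_n\to\mu$ weakly. Uniform integrability also gives $\mathbf E\hat S_n\to\mathbf ES$.

*In the fourth step we pass to the estimated sample.* Let $s_i^*$ be the projection of $S_i$ onto $\hat L_n=\mathbf E\hat S_n+\hat V_n$. Since $S_i-\mathbf ES\in V$,

$$\frac1n\sum_{i=1}^n\|S_i-s_i^*\|\le\zeta_n:=\|\Pi_{\hat V_n}-\Pi_V\|\,\frac1n\sum_{i=1}^n\|S_i-\mathbf ES\|+\|\mathbf E\hat S_n-\mathbf ES\|.$$

The $s_i^*$ are candidates in item 3. The triangle inequality gives

$$d(\hat\mu_n,\mu)\le2d(\hat\nu_n,\mu)+d(\mu_n,\mu)+2\zeta_n+1/n,\tag{12}$$

and the right side tends to zero. This proves a).

For Remark 3, the first two steps need no moments. If a coordinate of $c_n$ in (11) has a limit point $c'\in[-\infty,\infty]$, then $\mathbf E\arctan(\epsilon_j+c')=0$, so $c'=0$. In the fourth step replace $\mathbf ES$ by a point $s$ of the support of $S$, and $\mathbf E\hat S_n$ by points of $\hat L_n$ tending to $s$. Since test functions are bounded by one, only the average of $\min\{1,\|S_i-s_i^*\|\}$ matters. It tends to zero by tightness of $(\mu_n)$.

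For b), let $D\ne0$ be diagonal, and let $M(\tau,D)$ be positive semidefinite of rank at most $k$ for all $\tau\ge\tau_0>0$. Put $\tau=\tau_0+1$. Then $M(\tau,D)-AA^T$ is positive semidefinite, so $\operatorname{col}A\subseteq\operatorname{col}M(\tau,D)$.

Let $Y=Y_0+\sqrt\tau N'$, where $Y_0$ consists of independent symmetric signs and $N'$ is an independent standard normal vector. For $w\neq0$, the fourth cumulant of $w^TY$ is $-2\sum_iw_i^4\ne0$. So $Y$ has no normal factor. Let $\epsilon\sim N(0,\sigma^2I_p)$ with $\sigma^2>\max_j|D_j|$. Take $Y_0$, $\tilde N\sim N(0,M(\tau,D))$ and $\tilde\epsilon\sim N(0,\sigma^2I_p-D)$ independent. Then $(c+AY_0+\tilde N,\tilde\epsilon)$ is a $k$-factor model generating $\mathbf P_X$. □

### 4.3 Proofs of Theorem 2 and Corollary 1

Put $p^*=q(q+1)/2+ql$. Suppose that $D\neq0$ violates (U). For large $\tau$, the kernel of $M(\tau+1,D)$ is the intersection of the kernels of the positive semidefinite matrices $M(\tau,D)$ and $AA^T$. Hence there is a space $K'$ of dimension $q$ with

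$$A^Tv=0\quad\text{and}\quad BB^Tv=-Dv\qquad(v\in K').\tag{13}$$

**Proof of Theorem 2 a).** Condition (1) implies $q\ge1$. After discarding a null set, all square submatrices of $\Lambda=(A,B)$ are invertible. Suppose that (13) holds, where $D$ has $s\ge1$ nonzero entries.

*In the first step we show that $B^T$ is injective on $K'$.* Put $h=\dim B^TK'$. Since $B$ is injective, $h=\dim DK'\le\min\{q,s\}$. If $v\in K'$ and $B^Tv=0$, then $\Lambda^Tv=0$, and $v$ is supported on the $p-s$ indices with $D_j=0$. Such vectors form a space of dimension at most $\max\{p-s-k,0\}=\max\{q-s,0\}$. Therefore $h=\min\{q,s\}\ge1$.

By (13), the $p-s$ rows of $B$ with $D_j=0$ are orthogonal to $B^TK'$. So their rank $\min\{p-s,r\}$ is at most $r-h$. It follows that $p-s\le r-h$, and hence $s\ge p-r+h>q$. Thus $h=q$. In particular $r\ge q$, which settles the case $r<q$.

*In the second step we count parameters when $r\ge q$ and $p<p^*$.* Choose an orthogonal $r\times r$ matrix $O=(C,C')$ whose first $q$ columns $C$ span $B^TK'$. Using local sections over the Grassmannian, we may take $O$ from one of finitely many smooth families with $q(r-q)$ parameters. Let $U$ be the $p\times q$ matrix with columns in $K'$ and $B^TU=C$. Put $F=(A,BC')$, a $p\times(k-q)$ matrix. By (13),

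$$BC=-DU,\qquad U^TDU=-I_q,\qquad U^TF=0.$$

The map $(D,U)\mapsto U^TDU$ into the symmetric matrices is a submersion wherever its value is $-I_q$. Indeed, for symmetric $H$ its derivative in the direction $(0,UH)$ is $-2H$. Also $U$ has rank $q$. So the triples $(D,U,F)$ satisfying the last two equations form a smooth manifold of dimension

$$p+pq-\frac{q(q+1)}2+(p-q)(k-q).$$

Since $B=(-DU,BC')O^T$, the pair $(A,B)$ is a smooth function of $(O,D,U,F)$. Adding $q(r-q)$ to the dimension above gives $pk+p-p^*<pk$. A smooth image of such a manifold is a null set in $\mathbb R^{pk}$. □

**Proof of Theorem 2 b).** If $q=0$, move a normal vector with covariance $I_p/2$ from the errors to $S$. So let $q\ge1$, $r\ge q$ and $p\ge p^*$. Write $B=(B_1,B_2)$, where $B_1$ has $q$ columns.

*In the first step we construct a base point.* Put $B_2=0$. Let the rows of $(B_1,A)$, as elements of $\mathbb R^q\times\mathbb R^l$, be

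$$(e_i,0)\ \ (i\le q),\qquad(e_i+e_{i'},0)\ \ (i<i'\le q),\qquad(e_i,e_{i'})\ \ (i\le q,\ i'\le l)$$

in this order, followed by $p-p^*$ zero rows. The linear map

$$W\mapsto(B_1^TWB_1,\ A^TWB_1)\tag{14}$$

sends the diagonal matrices onto the space of pairs consisting of a symmetric $q\times q$ matrix and an $l\times q$ matrix.

Let $(B_*,A_*)$ be the last $p-q$ rows. For $\eta>0$ put $H=(I_q+\eta B_*^TB_*)^{1/2}$, and replace the first $q$ rows by $(H,\ \eta H^{-1}B_*^TA_*)$. For small $\eta$ the map (14) is still onto. Let $W^0$ be diagonal, with its first $q$ entries equal to $1$ and the others equal to $-\eta$. Then $B_1^TW^0B_1=I_q$ and $A^TW^0B_1=0$.

*In the second step we perturb the base point.* For nearby $(W,A,B)$, partition $G=I_r-B^TWB$ according to $(B_1,B_2)$. The block $G_{22}$ is close to the identity. Define

$$C=\begin{pmatrix}I_q\\-G_{22}^{-1}G_{21}\end{pmatrix},\qquad\Phi(W,A,B)=\big(G_{11}-G_{12}G_{22}^{-1}G_{21},\ A^TWBC\big).$$

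For $B_2=0$ we have $\Phi=(I_q-B_1^TWB_1,\ A^TWB_1)$. So $\Phi$ vanishes at the base point, and its derivative with respect to $W$ is onto. By the implicit function theorem, for every $(A,B)$ in a neighborhood there is a diagonal $W$ close to $W^0$ with $\Phi(W,A,B)=0$. This means $B^TWBC=C$ and $A^TWBC=0$.

*In the third step we build the second model.* Put $U=WBC$ and $D=-W^{-1}$. Since $B^TU=C$, the matrix $U$ has rank $q$. Furthermore,

$$A^TU=0,\qquad(BB^T+D)U=BC-BC=0.$$

The last $p-q$ entries of $D$ are positive. So $BB^T+D$ is positive definite on a space of dimension $p-q$ and vanishes on a space of dimension $q$. Hence it is positive semidefinite.

Multiplying $(A,B)$ by $\lambda$ and $D$ by $\lambda^2$ preserves these properties. We may therefore assume $\|D\|<1$ throughout the neighborhood. We keep only its matrices of rank $k$, which form a nonempty open set.

Take $Y$, $\tilde N\sim N(0,BB^T+D)$ and $\tilde\epsilon\sim N(0,I_p-D)$ independent. Then $\tilde S=c+AY+\tilde N$ lies in $c+(\operatorname{col}U)^\perp$, which has dimension $k$, and $\tilde S+\tilde\epsilon$ has the distribution of $X$. □

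**Proof of Corollary 1.** In case (i) every row of $\Lambda$ is a linear combination of the others, so no coordinate vanishes identically on $K$. Since $\ker A^T=K$, relation (13) gives $K'=K$ and $DK=0$. Hence $D=0$.

Case (ii) follows by the argument of Anderson and Rubin. Given $j$, choose disjoint sets $I_1,I_2$ of $k$ indices, not containing $j$, whose rows in $\Lambda$ form invertible matrices. Consider the submatrix of $M(\tau,D)$ with rows $I_1\cup\{j\}$ and columns $I_2\cup\{j\}$. It differs from the corresponding singular submatrix of $M(\tau,0)$ only in the entry $(j,j)$. So its determinant is $\pm D_j\det M(\tau,0)_{I_1I_2}$, and the last factor is nonzero for $\tau>0$. If $M(\tau,D)$ has rank at most $k$, then $D_j=0$. □

### 4.4 Proof of Theorem 3

*In the first step we verify (R).* In case (i) of Corollary 1, $DK=0$ implies $D=0$. In case (ii), for each $j$ there are $x,y\in K$ with $x_j=y_j=1$ whose supports meet only in $j$. If $Dx\in\operatorname{col}B$, then $D_j=y^TDx=0$.

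Now assume (1). Then $p\le p^*$, since $r<q$ implies $p\le l+2q-1\le p^*$. Condition (R) says that $D\mapsto(I_p-\Pi_{\operatorname{col}B})D\Pi_K$ is injective. The coefficients of this map are rational in $(A,B)$, so it suffices to find one example of rank $k$.

The pairs $(xx^T,yx^T)$ with $x\in\mathbb R^q$ and $y\in\mathbb R^l$ span a space of dimension $p^*$. Choose $p$ linearly independent pairs, and let $(U,U')$ be the matrix with the corresponding rows $(x_j,y_j)$. After a small perturbation it has rank $q+l$. Choose $(A,B)$ with $K=\operatorname{col}U$ and $\ker B^T=\operatorname{col}(U,U')$. Then $DK\subseteq\operatorname{col}B$ means $\sum_jD_j(x_jx_j^T,y_jx_j^T)=0$, which gives $D=0$.

From now on fix an outcome as in Section 4.2 and let $n$ be large. Constants $C$ and those in $O(\cdot)$ may depend on the model and the outcome. Put $\hat K=\hat V_n^\perp$ and $\rho_j=\varphi_{\hat\epsilon_{n,j}}/\varphi_{\epsilon_j}$. Fix $u\in K$ with $\min_j|u_j|\ge1$.

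*In the second step we bound $A^Tv$ for $v\in\hat K$.* Let $\psi$ be the continuous logarithm of $\varphi_S$ on $\mathbb R^p$ with $\psi(0)=0$. If $\nabla^2\partial_v\psi=0$, then $\partial_v\psi$ is affine. Its linear part $\xi$ is real because $\psi(-t)=\overline{\psi(t)}$. Integration gives $\psi(t+\lambda v)-\psi(t)-\psi(\lambda v)=\lambda t^T\xi$, so $A^Tv=0$ by Lemma 3. Since $v$ ranges over a finite-dimensional space, there are finitely many test functions $\chi_i\in C_c^\infty(\mathbb R^p)$ with

$$\|A^Tv\|\le C\sum_i\Big\|\int\psi\,\nabla^2\partial_v\chi_i\,dt\Big\|\qquad(v\in\mathbb R^p).\tag{15}$$

Fix another test function $\chi_0$ with integral one, and a centered open cube $Q$ containing all the supports. On $Q$ the fitted characteristic functions converge uniformly to the true ones, which are bounded away from zero. Hence the continuous logarithms $\hat\psi=\log\varphi_{\hat S_n}$ and $g_j=\log\rho_j$ exist there, and $g_j\to0$ uniformly. By (10),

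$$\Big\|\psi-\hat\psi-\sum_jg_j(t_j)\Big\|_{L_2(Q)}=O(\delta_n).\tag{16}$$

Put $\hat u=\Pi_{\hat K}u$, so that $\hat u\to u$. Both $\partial_u\psi$ and $\partial_{\hat u}\hat\psi$ are constant. Applying $\partial_j\partial_u\partial_{\hat u}$ in (16) shows that $g_j'''(t_j)$, paired with any fixed test function on $Q$, is $O(\delta_n)$. Now apply $\nabla^2\partial_v$ with $v\in\hat K$. This annihilates $\hat\psi$ and turns the sum into $\operatorname{diag}(v_jg_j''')$. By (15), $A^Tv=O(\delta_n)$ uniformly over $v\in\hat K$ with $\|v\|\le1$.

*In the third step we prove a).* For such $v$, apply $\nabla\partial_v$ in (16) and pair with $\chi_0$. The contribution of $\log\varphi_Y(A^Tt)$ is a fixed linear function of $v$ which vanishes on $\ker A^T$. It is therefore $O(\delta_n)$. Taking real parts gives

$$(BB^T+D)v=O(\delta_n),\qquad D_j=\operatorname{Re}\int g_j(t_j)\,\partial_j^2\chi_0(t)\,dt.\tag{17}$$

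Put $\theta=\|\Pi_{\hat V_n}-\Pi_V\|$. Since the two spaces have the same dimension, $\theta$ is the maximum of $\|\Pi_Vv\|$ over unit vectors $v\in\hat K$. We have $\|\Pi_Vv\|\le C(\|A^Tv\|+\|BB^Tv\|)$, and hence $\theta\le C(\delta_n+\|D\|)$.

For a unit vector $x\in K$, use (17) with $v=\Pi_{\hat K}x$. It shows that the distance from $Dx$ to $\operatorname{col}B$ is at most $\theta\|D\|+C\delta_n$. By (R), $\|D\|\le C(\theta\|D\|+\delta_n)$. Since $\theta\to0$, we get $\|D\|=O(\delta_n)$ and then $\theta=O(\delta_n)$.

*In the fourth step we compare characteristic functions on a growing cube.* Let $\gamma=2$ and $T\ge1$. Constants below do not depend on $T$. Put

$$C_0=1+\|u\|_\infty,\qquad\omega=\min_j\min_{|y|\le C_0T}|\varphi_{\epsilon_j}(y)|,\qquad\eta=T^2\delta_n^{2/(p+2)}\omega^{-p}.$$

The fitted second moments are bounded, so the fitted characteristic functions are uniformly Lipschitz. If $|\varphi_{\hat X_n}-\varphi_X|$ equals $z$ at a point of $[-C_0T,C_0T]^p$, it is at least $z/2$ on a ball of radius $z/C$. Then (10) gives $z^{p+2}\le CT^{2p}\delta_n^2$. Thus

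$$|\varphi_{\hat X_n}-\varphi_X|\le CT^2\delta_n^{2/(p+2)}\quad\text{on }[-C_0T,C_0T]^p.\tag{18}$$

With $R(t)=\prod_j\rho_j(t_j)$, we obtain $\varphi_{\hat S_n}R=\varphi_S+O(\eta)$ and $|R|\le\omega^{-p}$ on this cube.

We may assume that $T\sqrt\eta$ is below a small constant, since otherwise (20) below is trivial. Choose $a\le1$ with $|\varphi_X|\ge1/2$ on $[-a,a]^p$. Let $\|t\|_\infty\le a$ and $|\lambda|\le T$. By part a),

$$\varphi_{\hat S_n}(t+\lambda u)=e^{i\lambda u^T\mathbf E\hat S_n}\varphi_{\hat S_n}(t)+O(T\delta_n).$$

The corresponding identity for $S$ holds without error. Consequently

$$R(t+\lambda u)=e^{i\lambda u^T(\mathbf ES-\mathbf E\hat S_n)}\,\frac{\varphi_S(t)}{\varphi_{\hat S_n}(t)}\,(1+O(\eta)).$$

Comparing with the cases $t=0$ and $\lambda=0$ gives $R(t+\lambda u)=R(t)R(\lambda u)(1+O(\eta))$. For $t=he_j$ this becomes

$$\rho_j(y+h)=\rho_j(y)\rho_j(h)(1+O(\eta))\qquad(|y|\le T,\ |h|\le a).$$

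The true and fitted errors are centered with bounded variances, so $\rho_j(h)=1+O(h^2)$. Going from $0$ to $y$ in $\lceil T/\sqrt\eta\rceil$ equal steps gives $\rho_j(y)=1+O(T\sqrt\eta)$ for $|y|\le T$. Together with $\varphi_{\hat S_n}R=\varphi_S+O(\eta)$, this shows that the characteristic functions of $\hat\nu_n$ and $\mu$ differ by $O(T\sqrt\eta)$ on $[-T,T]^{2p}$.

*In the fifth step we prove b).* Distributions $\nu,\nu'$ on $\mathbb R^{2p}$ with bounded first moments satisfy

$$d(\nu,\nu')\le\frac CT+CT^{4p}\sup_{[-T,T]^{2p}}|\varphi_\nu-\varphi_{\nu'}|.\tag{19}$$

To see this, multiply a test function by a Lipschitz cutoff between the radii $T$ and $T+1$. Then convolve it, at scale $1/T$, with a Schwartz kernel of integral one whose Fourier transform is supported in $[-1,1]^{2p}$. Each operation changes the integrals by $O(1/T)$. The Fourier transform of the result is $O(T^{2p})$ and is supported in $[-T,T]^{2p}$, which gives (19).

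The arguments for the first step of Section 4.2 and for (18) also apply to $\mu_n$ in dimension $2p$. With probability one they give $|\varphi_{\mu_n}-\varphi_\mu|\le CT^2\delta_n^{1/(p+1)}$ on $[-T,T]^{2p}$. Next use (18) with $T=1$ at the points $he_j$, where $h=\delta_n^{1/(p+2)}$. Taylor's formula gives

$$\|\mathbf E\hat S_n-\mathbf ES\|=\|\mathbf E\hat X_n-\mathbf EX\|=O(\delta_n^{1/(p+2)}).$$

By part a), $\zeta_n$ has the same order. Now (12) and (19) yield

$$d(\hat\mu_n,\mu)\le\frac CT+CT^{4p+2}\,\omega^{-p/2}\,\delta_n^{1/(p+2)}.\tag{20}$$

In the first case of b) take $T=c'(\log n)^{1/\beta}$ with small $c'>0$. In the second take $T=n^\alpha$ with small $\alpha>0$. □

### 4.5 Proof of Theorem 4

Put $\ell_f=f(z_1)^2-2z_2f(z_1)$. The approximation condition implies $m\in L_2(\mathbf P_{Z_1})$, and

$$\int\ell_f\,d\mu=\int|f-m|^2\,d\mathbf P_{Z_1}-\int m^2\,d\mathbf P_{Z_1}.$$

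By the definition of $m_n$,

$$\int|m_n-m|^2\,d\mathbf P_{Z_1}\le\inf_{f\in\mathcal F_n}\int|f-m|^2\,d\mathbf P_{Z_1}+2\sup_{f\in\mathcal F_n}\Big|\int\ell_f\,d(\hat\nu_n-\mu)\Big|+\frac1n.$$

By the third step of Section 4.2, $z_2$ is uniformly integrable under $(\hat\nu_n)$. Truncating it at a high level therefore changes all integrals of $\ell_f$ by an arbitrarily small amount, uniformly in $n$ and $f$. The truncated functions form a uniformly bounded, equicontinuous class. Weak convergence is uniform over every such class (Ranga Rao (1962)). So the supremum tends to zero with probability one. □
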